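# Minimax Regret for Graphical Bandits, and Square-Root Regret Without the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of the graphical bandit model of Amin, Kearns and Syed, separately for every dependency structure, when the action variables have bounded treewidth and boundedly many values. For $T$ at least the square of the number of parameters, it equals $\sqrt T\sum_a\sqrt{d_a}$ up to a factor $O(\sqrt{\log T})$, where $d_a$ counts the context parameters that interact with action variable $a$. A polynomial-time algorithm attains this rate, even against adaptively chosen contexts. A second polynomial-time algorithm has regret $\widetilde O(\sqrt T)$ without being told the structure.

## 1 Introduction

In a graphical bandit problem (Amin, Kearns and Syed, 2011), Nature sets a collection of context variables and the learner sets $n$ action variables. The learner then sees one noisy payoff, whose mean is a sum of unknown local potentials. Suppose each action variable has at most $m$ values, and the action variables admit a known tree decomposition with bags of size at most $w$. Amin et al. give an algorithm with regret $\widetilde O(dwn\,T^{2/3})$, where $d$ is the rank of the model, that is efficient for constant $w$. They ask whether $\sqrt T$ regret is possible in polynomial time, and whether the structure has to be known.

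Later work on linear bandits answers the first question. However, those methods use the graph only to maximize a given function, and their bounds are at least of order $\sqrt{ndT}$ even when exponential time is allowed. We show that the graph also determines the statistical difficulty of the problem, which can be much lower.

Our main result assigns a *local rank* $d_a$ to each action variable. With $\Gamma=\sum_a\sqrt{d_a}$, we give a polynomial-time algorithm whose regret, for constant $m$ and $w$, is
$$O\big(\Gamma\sqrt{T\log (dT)}\big).$$
We also prove a lower bound of $\Gamma\sqrt T/80$ for every structure and every $T\ge d^2$. The quantity $\Gamma$ never exceeds $\sqrt{nd}$ and can be smaller by a factor of order $\sqrt n$. The context variables and their interactions are unrestricted.

We then answer the second question. Given only bounds on the treewidth and on the arity of the potentials, another algorithm attains $\widetilde O(\sqrt T)$ regret in polynomial time, with a larger polynomial factor in front. It never identifies the graph.

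## 2 Related Work

A graphical bandit is a $d$-dimensional linear contextual bandit with $K\ge2^n$ actions. If computation is ignored, regret $\widetilde O(d\sqrt T)$ is attainable (Abbasi-Yadkori et al., 2011), as is $\widetilde O(\sqrt{dT\log K})$ when the contexts are fixed in advance (Auer, 2002; Chu et al., 2011; Li et al., 2019). For adaptively chosen action sets with $K\ge d$, Jin (2026) shows that the worst-case rate rises to $\sqrt{dT}(d\log K)^{1/4}$, up to logarithms.

Several algorithms need only a linear optimization oracle, which dynamic programming supplies when the graph is known. Thompson sampling has regret $\widetilde O(d\sqrt{T\min(d,\log K)})$ (Agrawal and Goyal, 2013). Gopalan (2026) obtains $O(d\sqrt T)$ for a fixed action set. Zhu et al. (2022) obtain $\widetilde O(r\sqrt{dT})$, where $r\ge n$ is the dimension of the action features within one context. Exact optimal designs, which are intractable in general, improve this to $\widetilde O(\sqrt{rdT})$ (Foster et al., 2020). Cortes et al. (2026) obtain bounds that add over the components of a graph, but they observe the components separately. We know of no earlier characterization for each structure under scalar feedback, and no efficient $\sqrt T$ algorithm for an unknown graph of bounded treewidth.

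Our first algorithm builds on the following ideas.

- Log-barrier exploration over marginals was combined with regression by Levy et al. (2023) and Qin and Zhang (2026), in settings where local payoffs are observed.
- Markov structure was used to handle aggregate feedback, without contexts, by Maiti et al. (2025) and Lancewicki and Mansour (2025).
- Our estimator modifies the online Newton step (Hazan et al., 2007), using a projection as in Luo et al. (2016) and centered features as in Krishnamurthy et al. (2018).

The new ingredient is to center the features one variable at a time and give each variable its own learning rate. Our second algorithm uses the exactness of Sherali–Adams relaxations at bounded treewidth (Wainwright and Jordan, 2004) and the isolation technique of Mulmuley et al. (1987). It combines them with a new interpolation lemma, which plays the part of a barycentric spanner (Awerbuch and Kleinberg, 2008).

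## 3 Preliminaries

There are action variables $A=\{1,\dots,n\}$ and context variables $C$. Variable $i$ takes values in a finite set $X_i$ that contains $0$ and has at least two elements. We write $x$ for a joint action, $c$ for a joint context, and $[a]=\{1,\dots,a\}$. Let $m=\max_{a\in A}|X_a|$. Thus $n$ and $m$ refer to action variables only.

### 3.1 Learning Protocol

In round $t=1,\dots,T$, Nature reveals a context $c^t$, which may depend on all earlier rounds. The learner plays $x^t$ and receives $f^t\in[0,1]$ with conditional mean $F(x^t,c^t)$. The regret is
$$R(T)=E\sum_{t=1}^T\Big(\max_xF(x,c^t)-F(x^t,c^t)\Big).$$
We write $E_t$ for expectation given the earlier rounds and $c^t$.

### 3.2 Assumption on Payoff Function

**Assumption 1.** *The function $F$ takes values in $[0,1]$ and equals $\sum_{P\in\mathcal P}f_P$, where each $f_P$ is an unknown real function of the variables in $P\subseteq A\cup C$.*

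The family $\mathcal P$ is known, except in Section 9. We may assume that every action variable belongs to some $P$.

A *monomial* is an indicator that the variables of a set $S$ take specified nonzero values, where $S$ is a possibly empty subset of some $P\in\mathcal P$. The monomials form a basis of the space of sums $\sum_Pf_P$. Their number $d$ is therefore the rank of the coefficient matrix of Amin et al.

Collect the monomials in a vector $\phi(x,c)$ and write $F=\theta\cdot\phi$. By Möbius inversion, the coefficient of a monomial on $S$ is a signed sum of $2^{|S|}\le d$ values of $F$. Hence
$$\|\phi\|^2\le d,\qquad\|\theta\|^2\le d^3.\tag{1}$$

Let $U_a$ be the space of context functions of the form $\sum_{P\ni a}g_P(c_{P\cap C})$. The *local rank* of $a$ is $d_a=\dim U_a\ge1$, and
$$\Gamma=\sum_{a\in A}\sqrt{d_a}.$$
Equivalently, $d_a$ counts the monomials on sets $S\subseteq C$ for which $S\cup\{a\}$ lies in some $P$. Multiplying them by $\mathbf 1[x_a=v]$, for a fixed $v\neq0$, gives distinct monomials. So $n\le\sum_ad_a\le d$ and $\Gamma\le\sqrt{nd}$.

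### 3.3 Interaction Graphs

The *action subgraph* $G_A$ joins two action variables when some $P$ contains both. We are given a tree decomposition of $G_A$ with bags of size at most $w$.

An *elimination forest* is a rooted forest on $A$ in which every edge of $G_A$ joins an ancestor to a descendant. Whenever a forest is fixed, we number $A$ so that ancestors come first. We use the following notation:

- $D_a$ consists of $a$ and its descendants.
- $\Pi_a$ is the set of variables outside $D_a$ with a $G_A$-neighbor in $D_a$.
- $B_a=\Pi_a\cup\{a\}$, and the *width* of the forest is $\max_a|B_a|$.

The members of $\Pi_a$ are ancestors of $a$, and $\Pi_a\subseteq B_b$ when $b$ is the parent of $a$. Reading the tree decomposition from a root, and placing each variable where it first occurs, gives a forest of width at most $w$.

The action variables of a monomial form a clique, so they lie on one root path. If $a$ is the deepest of them, they all lie in $B_a$, and we say that $a$ *owns* the monomial. Let $e_a$ be the number of monomials that $a$ owns.

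Let $\mathcal M$ be the polytope of families $\mu=(\mu_a)$, where $\mu_a$ is a distribution on assignments to $B_a$ that agrees on $\Pi_a$ with the distribution at the parent of $a$. Define
$$p_\mu(x)=\prod_a\mu_a(x_a\mid x_{\Pi_a}),\tag{2}$$
with conditionals on null events chosen arbitrarily. Induction from the roots shows that $p_\mu$ has marginal $\mu_a$ on each $B_a$. In particular, $E_{p_\mu}\phi(x,c)$ is linear in $\mu$.

## 4 Algorithm Overview

The algorithm is specified by an elimination forest and a rate $\gamma_a>0$ for each action variable. A small rate means that the variable is explored heavily.

The subroutine `LocalAct` (Section 5) turns an estimate of $\theta$ into a distribution of the form (2). Its regret is at most an exploration cost plus a weighted sum of squared errors, one for each variable. The subroutine `LocalEst` (Section 6) controls exactly this weighted sum. Although it sees only the total payoff, it pays for each parameter only at the rate of the variable that owns it.

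This guarantee requires rates that do not decrease from the roots to the leaves. Section 7 therefore rearranges the forest so that variables of large local rank come first, and then combines the subroutines.

## 5 Action Subroutine

Fix a context and omit it from the notation. Given $\hat\theta$, put $\hat F=\hat\theta\cdot\phi$. `LocalAct` computes
$$\mu=\arg\max_{\mu\in\mathcal M}\ E_{p_\mu}\hat F+\sum_a\frac1{\gamma_a}\sum_s\log\mu_a(s)\tag{3}$$
and samples from $p=p_\mu$. The inner sum is over the $r_a\le m^{|B_a|}$ assignments to $B_a$. The barrier makes every $\mu_a(s)$ positive.

Define the *increments* of $\phi$ and their second moments by
$$z_a(x)=E_p[\phi\mid x_{[a]}]-E_p[\phi\mid x_{[a-1]}],\qquad\Sigma_a=E_p[z_az_a^\top],\qquad H=\sum_a\gamma_a\Sigma_a.$$
The increments are martingale differences, so
$$\phi=E_p\phi+\sum_az_a,\qquad E_pz_a=0,\qquad E_p[z_az_b^\top]=0\quad(a\ne b).\tag{4}$$

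**Lemma 1.** *The vector $z_a(x)$ depends only on $x_{B_a}$. It is supported on the monomials owned by members of $D_a$.*

*Proof.* A monomial without action variables has zero increments. Consider one owned by $b$. It is a function of the root path of $b$, and the conditionals in (2) along this path involve only the path. Its expectation given $x_{[a]}$ thus depends only on the path variables in $[a]$.

If $b\notin D_a$, then $a$ is not on the path, and the increment is zero. If $b\in D_a$, then both the monomial and the conditionals of the variables in $D_a$ involve only $D_a\cup\Pi_a$. This set meets $[a]$ in $B_a$ and meets $[a-1]$ in $\Pi_a$. So both conditional expectations are functions of $x_{B_a}$. □

**Theorem 1.** *Let $\delta=\hat\theta-\theta$. For every joint action $x^*$,*
$$F(x^*)-E_pF\le\sum_a\frac{r_a}{\gamma_a}+\frac14\delta^\top H\delta.$$

*Proof.* Write $\mu_a^*=\mu_a(x^*_{B_a})$. The derivative of (3) at $\mu$, in the direction of the point mass on $x^*$, is nonpositive. That is,
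$$\hat F(x^*)-E_p\hat F\le\sum_a\frac{r_a}{\gamma_a}-\sum_a\frac1{\gamma_a\mu_a^*}.\tag{5}$$
By Lemma 1, $\delta^\top\Sigma_a\delta\ge\mu_a^*(\delta\cdot z_a(x^*))^2$. Therefore
$$|\delta\cdot z_a(x^*)|\le\sqrt{\frac{\delta^\top\Sigma_a\delta}{\mu_a^*}}\le\frac1{\gamma_a\mu_a^*}+\frac{\gamma_a}4\delta^\top\Sigma_a\delta.$$
By (4), $F(x^*)-E_pF=\hat F(x^*)-E_p\hat F-\sum_a\delta\cdot z_a(x^*)$. Substituting the two bounds proves the claim. □

## 6 Payoff Estimator Subroutine

Let $\Theta(c)=\{\vartheta:0\le\vartheta\cdot\phi(x,c)\le1\text{ for all }x\}$. This closed convex set contains $\theta$. Write $\|v\|_W^2=v^\top Wv$.

`LocalEst` starts from $\tilde\theta_1=0$ and $W_0=d^{-3}I$. On seeing $c^t$, it outputs
$$\hat\theta_t=\arg\min_{\vartheta\in\Theta(c^t)}\|\vartheta-\tilde\theta_t\|_{W_{t-1}}.\tag{6}$$
Let $z_{t,a}$, $\Sigma_{t,a}$ and $H_t$ be the quantities of Section 5 for this estimate and context. After observing the payoff, `LocalEst` sets
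$$\begin{aligned}g_t&=\big(\hat\theta_t\cdot\phi(x^t,c^t)-f^t\big)\sum_a\gamma_az_{t,a}(x^t),\\W_t&=W_{t-1}+H_t,\qquad\tilde\theta_{t+1}=\hat\theta_t-W_t^{-1}g_t.\end{aligned}\tag{7}$$
Put $\delta_t=\hat\theta_t-\theta$ and $L=\log(1+m^wT^2d^4)\ge1$.

**Theorem 2.** *Suppose the rates are at most $m^wT$ and do not decrease from parent to child. Then*
$$E\sum_{t=1}^T\delta_t^\top H_t\delta_t\le1+L\sum_a\gamma_ae_a.$$

*Proof.* The scalar factor in $g_t$ lies in $[-1,1]$, and its mean given $x^t$ is $\delta_t\cdot\phi(x^t,c^t)$. By (4),
$$E_tg_t=H_t\delta_t,\qquad E_t[g_tg_t^\top]\preceq\sum_a\gamma_a^2\Sigma_{t,a}.$$
Let $\Phi_t=\|\tilde\theta_{t+1}-\theta\|^2_{W_t}$. Then $\Phi_0\le1$ by (1). Since (6) projects onto a convex set containing $\theta$,
$$\|\delta_t\|^2_{W_{t-1}}\le\Phi_{t-1}.\tag{8}$$
Expanding the update gives
$$\Phi_t=\|\delta_t\|^2_{W_{t-1}}+\delta_t^\top H_t\delta_t-2g_t\cdot\delta_t+g_t^\top W_t^{-1}g_t.$$
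The matrix $W_t$ is determined before $x^t$ is drawn. Taking expectations and telescoping,
$$E\sum_t\delta_t^\top H_t\delta_t\le1+E\sum_t\operatorname{tr}\Big(W_t^{-1}\sum_a\gamma_a^2\Sigma_{t,a}\Big).\tag{9}$$

We bound the last sum one level of rates at a time. For $u\ge0$, define
$$H_t^u=\sum_{a:\gamma_a>u}\gamma_a\Sigma_{t,a},\qquad W_t^u=W_0+\sum_{s\le t}H_s^u,\qquad\rho(u)=\sum_{a:\gamma_a>u}e_a.$$
Then $\sum_a\gamma_a^2\Sigma_{t,a}=\int_0^\infty H_t^u\,du$ and $W_t^u\preceq W_t$.

The set $\{a:\gamma_a>u\}$ is closed under taking descendants. By Lemma 1, the matrices $H^u_1,\dots,H^u_T$ are all supported on the same $\rho(u)$ coordinates. Also, $\operatorname{tr}H_t^u\le m^wTd$ by (1) and (4). Using the inequality $\operatorname{tr}(W^{-1}(W-W'))\le\log(\det W/\det W')$ for $W\succeq W'\succ0$, we obtain
$$\sum_t\operatorname{tr}(W_t^{-1}H_t^u)\le\sum_t\operatorname{tr}\big((W_t^u)^{-1}H_t^u\big)\le\log\frac{\det W_T^u}{\det W_0}\le\rho(u)L.$$
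Integrate over $u$, use $\int_0^\infty\rho(u)\,du=\sum_a\gamma_ae_a$, and substitute into (9). □

## 7 Graphical Bandits Algorithm

**Algorithm 1** `LocalBandits`. Given an elimination forest and rates, in each round $t$:

1. Observe $c^t$ and compute $\hat\theta_t$ by (6).
2. Solve (3), play $x^t\sim p_\mu$, and observe $f^t$.
3. Update by (7).

For rates satisfying the hypothesis of Theorem 2, Theorems 1 and 2 give
$$R(T)\le T\sum_a\frac{r_a}{\gamma_a}+\frac L4\sum_a\gamma_ae_a+\frac14.\tag{10}$$
We would like $\gamma_a$ to be proportional to $1/\sqrt{d_a}$, but such rates need not be monotone. The next lemma repairs this. It adapts the device used to balance tree decompositions (Bodlaender, 1988), which is to recurse on pieces with at most two boundary edges.

**Lemma 2.** *One can compute in polynomial time an elimination forest of width at most $3w$, and weights $\omega_a\ge\sqrt{d_a}$ that do not increase from parent to child, such that $\sum_a\omega_a\le2w\Gamma$.*

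*Proof.* Assign each variable to one bag containing it. Give each bag the weight $\max\sqrt{d_a}$ over its assigned variables, or zero if it has none. The bag weights sum to at most $\Gamma$. Break ties between bags by a fixed order.

We remove bags one at a time. A *piece* is a connected component of the remaining decomposition tree, and its *boundary edges* are those leading to removed bags. From a piece $U$ with heaviest bag $h$, we remove a bag as follows.

- If $U$ has at most one boundary edge, remove $h$.
- If $U$ has two, take the path in $U$ between their endpoints, and remove the bag on this path that is nearest to $h$.

Every resulting piece has at most two boundary edges. If $h$ survives, its new piece has only one, so $h$ is the next bag removed from that piece. Each bag therefore serves as $h$ at most twice.

When a bag is removed from $U$, arrange its unplaced variables in a path. Hang this path below the last variable placed from a piece containing $U$, or start a new tree if there is none. Give these variables the weight of $h$.

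*Weights.* The bags containing a variable are connected. So when a variable is placed from $U$, all of its bags lie in $U$, and hence $\omega_a\ge\sqrt{d_a}$. Weights do not increase as pieces shrink. Each removal places at most $w$ variables, so $\sum_a\omega_a\le2w\Gamma$.

*Forest.* Two adjacent variables share a bag, and both are placed from pieces containing that bag. These pieces are nested, so one variable is an ancestor of the other.

*Width.* Let $a$ be placed from $U$. All bags of variables in $D_a$ lie in $U$, so each member of $B_a$ occurs in a bag of $U$. Such a member either belongs to the bag being removed or was placed earlier. In the latter case, connectivity puts it in one of the at most two removed bags adjacent to $U$. Thus $|B_a|\le3w$. □

**Theorem 3.** *With the forest of Lemma 2 and rates $\gamma_a=m^w\sqrt{T/L}\,/\omega_a$, `LocalBandits` has regret*
$$R(T)\le3wm^{2w}\,\Gamma\sqrt{TL}.$$
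*With a forest of width at most $w$ and all rates equal to $\sqrt{nm^wT/(dL)}$, it has regret*
$$R(T)\le2\sqrt{nm^wd\,TL}.$$
*In both cases each round takes time polynomial in $d$, $m^w$ and $\log T$.*

*Proof.* Both choices satisfy the hypothesis of Theorem 2. The second bound follows from (10), since $\sum_ar_a\le nm^w$ and $\sum_ae_a\le d$.

For the first bound, put $\kappa=m^w\sqrt{T/L}$. Lemma 2 gives
$$\sum_a\frac{r_a}{\gamma_a}\le\frac{2wm^{3w}\Gamma}{\kappa}.$$
To bound $\sum_a\gamma_ae_a$, group the owned monomials by their action part, which consists of a clique $S\subseteq A$ and values on $S$. Such a group has at most $d_i$ members for every $i\in S$.

Let $a$ be the deepest variable of $S$ in the new forest, and let $b$ be the deepest in a fixed forest of width at most $w$. The group has at most $\sqrt{d_ad_b}$ members, and $\gamma_a\le\kappa/\sqrt{d_a}$. So it contributes at most $\kappa\sqrt{d_b}$. At most $m^w$ groups have the same $b$, because each is determined by an assignment to the set $B_b$ of the fixed forest. Hence $\sum_a\gamma_ae_a\le\kappa m^w\Gamma$, and (10) yields
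$$R(T)\le\big(2w+\tfrac14\big)m^{2w}\Gamma\sqrt{TL}+\tfrac14\le3wm^{2w}\Gamma\sqrt{TL}.$$

Program (3) is a concave maximization in at most $nm^{3w}$ variables. Program (6) is a convex quadratic program, and max-sum dynamic programming on the forest gives a separation oracle for it. Sum-product dynamic programming computes the tables $z_a$.

The analysis uses optimality in these programs only through (5) and (8). Feasible solutions that violate these by $1/T$ add $O(1)$ to the regret. Inverse-polynomial accuracy achieves this, since the iterates are polynomially bounded, and (5) gives $\mu_a(s)^{-1}\le\gamma_a(1+\sum_br_b/\gamma_b)$ at the optimum. □

## 8 Local Rank and Minimax Regret

We now show that $\Gamma$ is the right quantity for every structure.

**Theorem 4.** *For every $\mathcal P$, every $T\ge d^2$ and every algorithm, there is an $F$ satisfying Assumption 1 for which $R(T)\ge\Gamma\sqrt T/80$. This holds with independent uniform contexts and Bernoulli payoffs.*

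*Proof.* Let $u_a(c)\in\mathbb R^{d_a}$ list an orthonormal basis of $U_a$ under the uniform distribution on contexts. The function $\|u_a(c)\|^2$ does not depend on the choice of basis. Permuting the values of each context variable preserves $U_a$, and these permutations act transitively on contexts. So this function is constant, and it equals its mean $d_a$.

Fix surjections $s_a:X_a\to\{\pm1\}$ and put $\epsilon=1/(16\sqrt T)$. For independent uniform $\xi_a\in\{\pm1\}^{d_a}$, let
$$F_\xi(x,c)=\frac12+\epsilon\sum_as_a(x_a)\,\xi_a\cdot u_a(c).$$
This function decomposes over $\mathcal P$, and $|F_\xi-\frac12|\le\epsilon\sum_ad_a\le\frac1{16}$.

We average over $\xi$, so we may take the algorithm to be deterministic. The expected regret of round $t$ is
$$\epsilon\sum_a\Big(E|\xi_a\cdot u_a(c^t)|-E\big[s_a(x_a^t)\,\xi_a\cdot u_a(c^t)\big]\Big).$$
Khintchine's inequality with its sharp constant (Szarek, 1976) states that $E|\xi_a\cdot v|\ge\|v\|/\sqrt2$. So the first expectation is at least $\sqrt{d_a/2}$.

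Let $\bar\xi$ be the conditional mean of $\xi$ given the first $t-1$ rounds. The context $c^t$ is independent of $\xi$ and of those rounds. So the second expectation is at most
$$E|\bar\xi_a\cdot u_a(c^t)|\le\big(E\|\bar\xi_a\|^2\big)^{1/2}\le\Big(\sum_jE|\bar\xi_{a,j}|\Big)^{1/2}.$$
Here $E|\bar\xi_{a,j}|$ is the total variation distance between the laws of the history given $\xi_{a,j}=1$ and given $\xi_{a,j}=-1$.

Flipping this sign changes the mean payoff by $2\epsilon|u_{a,j}(c)|$, whose expected square is $4\epsilon^2$. Bernoulli laws with means $y,y'\in[\frac14,\frac34]$ have relative entropy at most $\frac{16}3(y-y')^2$. By the chain rule and convexity, the two laws of the history have relative entropy at most $\frac{64}3\epsilon^2T=\frac1{12}$. Pinsker's inequality then gives $E|\bar\xi_{a,j}|\le\frac14$.

The average regret is therefore at least $T\epsilon\Gamma\big(\frac1{\sqrt2}-\frac12\big)\ge\Gamma\sqrt T/80$. □

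**Corollary 1.** *Fix $m$ and $w$. For every structure and every $T\ge d^2$, the minimax regret is $\Omega(\Gamma\sqrt T)$ and $O(\Gamma\sqrt{T\log T})$, and the upper bound is attained in polynomial time. This holds whether contexts are independent, fixed in advance, or adaptive.*

**Example 1.** Place $n$ binary action variables on a path. Let the first also share a potential with a context variable that has $n^2$ values. Then $d=\Theta(n^2)$ and $\Gamma=2n-1$. Ignoring logarithms, the best bound in Section 2 is $n^{3/2}\sqrt T$, and the best efficient one is $n^2\sqrt T$. The minimax regret, which `LocalBandits` attains, is $n\sqrt T$.

## 9 Unknown Graph Structure

Now suppose $\mathcal P$ is hidden. The learner knows only that $|P|\le k$ for all $P\in\mathcal P$, and that $G_A$ has a tree decomposition with bags of size at most $w$. Increasing $w$ if necessary, assume $w\ge k$.

In this section $\phi$ lists all $N$ monomials on at most $k$ variables. We still have $F=\theta\cdot\phi$, and (1) holds with $N$ in place of $d$. An estimate of $F$ now typically has a complete interaction graph, so dynamic programming cannot maximize it. We fix an elimination forest of the true $G_A$, of width at most $w$, for use in the analysis only.

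### 9.1 Interpolation from Best Completions

Fix a context. Let $\tilde F$ be a sum of functions on cliques of $G_A$ that takes distinct values on distinct joint actions. Fix a joint action $x$. For $S\subseteq A$, let $\pi_S$ be the maximizer of $\tilde F$ among joint actions that agree with $x$ on $S$.

Let $\mathcal S_k(b)$ be the family of unions of at most $k$ sets from $\{B_a,\Pi_a:a\le b\}$, including the empty union. Put $\mathcal S=\mathcal S_k(n)$ and $\Lambda=(2n+1)^k$. Then $|\mathcal S|\le\Lambda$, and each member of $\mathcal S$ has at most $kw$ variables.

A function has *degree at most $k$* if it is a sum of functions of at most $k$ action variables each.

**Lemma 3.** *If $q$ has degree at most $k$ and takes values in a normed space, then*
$$\|q(x)\|\le\Lambda\max_{S\in\mathcal S}\|q(\pi_S)\|.$$

*Proof.* We prove by induction on $k$ that, for all $Z\subseteq A$ and $0\le b\le n$,
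$$\|q(\pi_{Z\cup[b]})\|\le(2n+1)^kM,\qquad\text{where }M=\max_{S\in\mathcal S_k(b)}\|q(\pi_{Z\cup S})\|.$$
The lemma is the case $Z=\emptyset$, $b=n$. For $k=0$ the function is constant, and the claim is trivial.

Let $k\ge1$ and $a\le b$. Once $\Pi_a$ is fixed, maximizing $\tilde F$ splits into independent problems inside and outside $D_a$. Any $S\subseteq[a-1]$ is disjoint from $D_a$. Consequently $\pi_{Z\cup B_a\cup S}$ and $\pi_{Z\cup\Pi_a\cup S}$ agree outside $D_a$, and their restrictions $v,v'$ to $D_a$ do not depend on $S$. Define
$$q_a(y)=q(v,y_{A\setminus D_a})-q(v',y_{A\setminus D_a}).$$
Terms of $q$ that avoid $D_a$ cancel, so $q_a$ has degree at most $k-1$. For every $S\subseteq[a-1]$,
$$q_a(\pi_{Z\cup\Pi_a\cup S})=q(\pi_{Z\cup B_a\cup S})-q(\pi_{Z\cup\Pi_a\cup S}).\tag{11}$$

If $S\in\mathcal S_{k-1}(a-1)$, the right side of (11) has norm at most $2M$. Apply the induction hypothesis to $q_a$, with $Z\cup\Pi_a$ and $a-1$ in place of $Z$ and $b$. Together with (11) for $S=[a-1]$, this gives
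$$\|q(\pi_{Z\cup[a]})-q(\pi_{Z\cup[a-1]})\|\le2(2n+1)^{k-1}M.$$
Sum over $a\le b$ and add $\|q(\pi_Z)\|\le M$. The total is at most $(2n+1)^kM$. □

### 9.2 Completion Subroutine

In round $t$ the learner forms the ridge estimate
$$W=N^{-3}I+\sum_{s<t}\phi_s\phi_s^\top,\qquad\hat\theta=W^{-1}\sum_{s<t}f^s\phi_s,\qquad\text{where }\phi_s=\phi(x^s,c^s).$$
Let $L'=\log(1+TN^3)$, $\beta=1+\sqrt{NL'}$ and $\sigma(v)=\beta\|v\|_{W^{-1}}$.

We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). First, with probability at least $1-1/T$, in every round
$$|(\hat\theta-\theta)\cdot v|\le\sigma(v)\quad\text{for all }v\in\mathbb R^N.\tag{12}$$
Second, with each term evaluated using the matrix $W$ of its own round,
$$\sum_t\min\big(1,\|\phi_t\|^2_{W^{-1}}\big)\le2NL'.\tag{13}$$

Fix a round and omit its context. Write $\sigma(x)=\sigma(\phi(x))$, $F^*=\max_xF(x)$ and $\Delta(x)=F^*-F(x)$. Since $1\le\|\phi\|^2\le N$,
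$$\beta/\sqrt{1+TN}\le\sigma(x)\le\beta N^2.\tag{14}$$

For a partial assignment $\alpha$ to $A$, let $\mathcal Q(\alpha)$ be the following Sherali–Adams polytope. A point $\nu$ consists of a distribution on assignments to each set of at most $w$ action variables. These distributions agree on overlaps, and they give probability one to the values fixed by $\alpha$.

Each coordinate of $\phi$ has a well-defined mean under $\nu$, and we write $\phi(\nu)$ for the vector of means. Define $h(\nu)$ in the same way for $h(x)=\sum_ah_a(x_a)$. The *pessimistic value* of $\alpha$ is the value of the concave program
$$\ell_h(\alpha)=\max_{\nu\in\mathcal Q(\alpha)}\ \hat\theta\cdot\phi(\nu)+h(\nu)-\sigma(\phi(\nu)).$$

**Lemma 4.** *Suppose (12) holds. Then, with both maxima taken over joint actions $y$ extending $\alpha$,*
$$\max_y\big(F(y)+h(y)-2\sigma(y)\big)\le\ell_h(\alpha)\le\max_y\big(F(y)+h(y)\big).$$

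*Proof.* Point masses give the lower bound. For the upper bound, (12) shows that the objective at $\nu$ is at most $\theta\cdot\phi(\nu)+h(\nu)$. This quantity depends only on the marginals of $\nu$ on the true sets $B_a$. By (2), these are the marginals of a genuine distribution, which is supported on extensions of $\alpha$. The quantity is the mean of $F+h$ under that distribution. □

The subroutine `Complete`$(h,\alpha)$ assigns the free variables one at a time. At each step it chooses the value that maximizes $\ell_h$ of the extended assignment.

### 9.3 Algorithm and Regret

Let $\eta=1/(8mn^2\Lambda)$, and let $\ell_0$ be the pessimistic value of the empty assignment with $h=0$.

**Algorithm 2** `BlindBandits`. In each round, update the ridge estimate and search as follows.

1. Set $\epsilon=\beta N^2/\eta$.
2. Repeat $\lceil\log_22T\rceil$ times:
   - Draw all the values $h_a(v)$ independently and uniformly from $[0,\epsilon/n]$.
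   - For each assignment $\alpha$ to at most $kw$ variables, compute $y=$ `Complete`$(h,\alpha)$. If $\sigma(y)\ge\eta\epsilon/(2\Lambda)$ and $\hat\theta\cdot\phi(y)\ge\ell_0-3\epsilon$, play $y$ and end the round.
3. Halve $\epsilon$. If $\eta\epsilon\ge\beta/\sqrt{1+TN}$, return to step 2. Otherwise play any action.

**Lemma 5.** *In a round where (12) holds, with probability at least $1-1/T$ the action $y$ played satisfies $\Delta(y)\le(9\Lambda/\eta)\,\sigma(y)$.*

*Proof.* Call a scale $\epsilon$ *resolved* if every $x$ with $\Delta(x)\le2\epsilon$ has $\sigma(x)\le\eta\epsilon$. By (14), the initial scale is resolved, and every resolved scale satisfies $\eta\epsilon\ge\beta/\sqrt{1+TN}$.

Let $\epsilon^*$ be the first scale in the halving sequence for which $\epsilon^*/2$ is unresolved. All scales down to $\epsilon^*$ are resolved, and the search reaches $\epsilon^*$ unless it stops sooner. It suffices to prove two claims.

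*An action accepted at a resolved scale satisfies the bound.* Lemma 4, applied to an optimal action, gives $\ell_0\ge F^*-2\eta\epsilon$. The acceptance conditions and (12) then give
$$\Delta(y)\le4\epsilon+\sigma(y)\le(9\Lambda/\eta)\,\sigma(y).$$

*At $\epsilon=\epsilon^*$, each repetition accepts with probability at least $1/2$.* Before $h$ is drawn, fix $x$ with $\Delta(x)\le\epsilon$ and $\sigma(x)>\eta\epsilon/2$. Define $\pi_S$ from $x$ and $\tilde F=F+h$, whose values are almost surely distinct. Since $0\le h\le\epsilon$ and $\tilde F(\pi_S)\ge\tilde F(x)$, we have $\Delta(\pi_S)\le2\epsilon$. As $\epsilon$ is resolved, $\sigma(\pi_S)\le\eta\epsilon$.

Call $S$ *isolated* if $\pi_S$ beats every other extension of $x_S$ by more than $4\eta\epsilon$ in $\tilde F$. If $S$ is not isolated, then for some $a\notin S$ and some value $v$, the best extension with $y_a=v$ beats the best with $y_a\ne v$ by an amount in $[0,4\eta\epsilon]$. Given all the other draws, this confines $h_a(v)$ to an interval of length $4\eta\epsilon$, which has probability at most $4\eta n$. By a union bound over $S$, $a$ and $v$, all $S\in\mathcal S$ are isolated with probability at least $1-4\eta mn^2\Lambda=1/2$.

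On this event, `Complete`$(h,x_S)=\pi_S$ for every $S\in\mathcal S$. Indeed, suppose the choices so far agree with $\pi_S$. By Lemma 4, the value that continues to agree scores at least $\tilde F(\pi_S)-2\eta\epsilon$. Every other value scores less than $\tilde F(\pi_S)-4\eta\epsilon$.

Now apply Lemma 3 with $q=\phi$ and the norm $\sigma$. Some $S\in\mathcal S$ has $\sigma(\pi_S)\ge\sigma(x)/\Lambda>\eta\epsilon/(2\Lambda)$. Moreover,
$$\hat\theta\cdot\phi(\pi_S)\ge F^*-2\epsilon-\eta\epsilon\ge\ell_0-3\epsilon,$$
because $\ell_0\le F^*$. So this candidate passes both tests. □

**Theorem 5.** *Without knowledge of $\mathcal P$, and against adaptive contexts, `BlindBandits` has regret*
$$R(T)=O\big(mn^2(2n+1)^{2k}\,N\sqrt T\log(NT)\big).$$
*Each round takes time $(nm)^{O(kw)}\operatorname{poly}(N,\log T)$.*

*Proof.* Failure of (12) and failures in Lemma 5 together contribute at most $2$ to the regret. Each remaining round costs at most $(9\Lambda\beta/\eta)\min(1,\|\phi_t\|_{W^{-1}})$. By (13) and the Cauchy–Schwarz inequality,
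$$R(T)\le2+72\,mn^2\Lambda^2\beta\sqrt{2TNL'}.$$

There are $O(\log(NT))$ scales and $O(\log 2T)$ repetitions per scale. Each repetition solves $(nm)^{O(kw)}$ concave programs in $(nm)^{O(w)}$ variables. The proof of Lemma 5 is unchanged if their values are computed only to within $\eta\epsilon/2$. □

## 10 Conclusions and Future Work

For bounded treewidth and bounded action alphabets, the local ranks determine the minimax regret of every graphical bandit problem up to a factor $O(\sqrt{\log T})$ once $T\ge d^2$. Adaptive contexts and the restriction to polynomial time cost no more than this factor. Polynomial-time $\widetilde O(\sqrt T)$ regret also survives when the graph is hidden.

Two gaps remain. The first bound of Theorem 3 exceeds Theorem 4 by a factor of order $wm^{2w}\sqrt L$. We have therefore not determined the dependence on $m$ and $w$, and general linear bandit bounds can be better when these are large. In addition, we make no claim that the polynomial factor in Theorem 5 is optimal.

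## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NIPS.
- Agrawal, Goyal (2013). Thompson sampling for contextual bandits with linear payoffs. ICML; arXiv:1209.3352.
- Amin, Kearns, Syed (2011). Graphical models for bandit problems. UAI; arXiv:1202.3782.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.
- Bodlaender (1988). NC-algorithms for graphs with small treewidth. WG.
- Chu, Li, Reyzin, Schapire (2011). Contextual bandits with linear payoff functions. AISTATS.
- Cortes, Mansour, Mohri (2026). Beyond binary: continuous state optimization with graph-structured objectives. arXiv:2608.09366.
- Foster, Gentile, Mohri, Zimmert (2020). Adapting to misspecification in contextual bandits. NeurIPS.
- Gopalan (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
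- Hazan, Agarwal, Kale (2007). Logarithmic regret algorithms for online convex optimization. Machine Learning.
- Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Krishnamurthy, Wu, Syrgkanis (2018). Semiparametric contextual bandits. ICML.
- Lancewicki, Mansour (2025). Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. arXiv:2502.04004.
- Levy, Cohen, Cassel, Mansour (2023). Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. arXiv:2303.01464.
- Li, Wang, Zhou (2019). Nearly minimax-optimal regret for linearly parameterized bandits. COLT.
- Luo, Agarwal, Cesa-Bianchi, Langford (2016). Efficient second order online learning by sketching. NIPS.
- Maiti, Fan, Jamieson, Ratliff, Farina (2025). Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. COLT.
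- Mulmuley, Vazirani, Vazirani (1987). Matching is as easy as matrix inversion. Combinatorica.
- Qin, Zhang (2026). Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
- Szarek (1976). On the best constants in the Khinchin inequality. Studia Mathematica.
- Wainwright, Jordan (2004). Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations. Technical report, UC Berkeley.
- Zhu, Foster, Langford, Mineiro (2022). Contextual bandits with large action spaces: made practical. arXiv:2207.05836.
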